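# Parameter estimation at the caustics of smooth latent-variable models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the local asymptotic theory of generic models $X=g_\theta(Z)$, where $g_\theta$ is a smooth map from $m$ latent dimensions to $d\le m$ observed ones. The latent variable has a known smooth positive density on a closed manifold, or is Gaussian with the map subject to conditions at infinity. When $d\ge2$ or the parameter is scalar, exactly six local minimax rates occur:
$$n^{-2},\qquad n^{-1},\qquad (\log n)/n,\qquad n^{-2/3},\qquad (n\log n)^{-1/2},\qquad n^{-1/2}.$$
The rate is fixed by $m-d$ and one qualitative feature of the map. In each case we identify the limit experiment and prove that the posterior mean attains the sharp local minimax squared risk. The nonregular limits are given by explicit integrals over the fold part of the caustic, the set of critical values of the map. Cusps and all higher singularities contribute nothing, in every dimension. On a closed latent manifold the generic rate is $n^{-1/2}$ exactly when $m\ge d+4$. The rate $(\log n)/n$ of the variance-gamma logarithmic pole appears as the rate of saddle folds, and its Brownian limit becomes a Gaussian field whose variogram is a norm.

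## Contents

**1 Introduction**

**2 The six rates of generic smooth models**

**3 Hellinger bounds across all singularities**

**4 The limit experiments**

**5 The sharp minimax risk**

**6 Genericity**

# 1 Introduction

Many statistical models are specified by a simulator, which draws a latent variable $Z$ from a known law and reports $g_\theta(Z)$. Smoothness of the map does not make the model regular. The density of the output is singular on the caustic, and the caustic moves with the parameter. The classical theory of nonregular estimation [2] starts from a prescribed singularity of the density. It does not say which singularities a smooth mechanism produces, or which of them carry the information.

Schubr [1] found the rate $(\log n)/n$, a Brownian limit and the sharp minimax constant for location at the variance-gamma logarithmic pole. That model can be written $X=\theta+\beta Z_1Z_2$ with independent standard normal $Z_1,Z_2$. Its pole is thus the image of a nondegenerate saddle, and it survives small smooth perturbations of the map. This suggests that the rate is one entry in a list of generic behaviours. Section 2 gives the whole list, for closed latent manifolds and for Gaussian models that are nondegenerate at infinity. One list serves all dimensions $m\ge d$.

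The difficulty for $d\ge2$ is that folds are not the only generic singularities. Cusps cannot be perturbed away, and the density is more singular there. For example, when $m=d+1$ a fold gives a jump or a logarithm, while a cusp gives a power pole. In high dimensions the generic singularities have continuous moduli, so no finite list of normal forms is available [12]. Section 3 avoids their classification. From one transversality condition it derives two Hellinger bounds, which together show that only folds matter. Section 4 computes the limit experiments, Section 5 proves the minimax theorem, and Section 6 shows that the hypotheses are generic.

We do not treat Gaussian models with an unbounded critical set, or nongeneric singularities such as the point poles of the multivariate variance-gamma laws. For a scalar observation and a vector parameter, the risk theorem needs a spanning condition that can fail on an open set of models.

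# 2 The six rates of generic smooth models

Generic models fall into seven classes with six distinct rates. Three classes have Poisson limits, one has a Brownian field as its limit, and three have Gaussian shift limits.

## 2.1 Model and fold geometry

The data are $n$ independent copies of $X=g_\theta(Z)\in\mathbb R^d$, with law $P_\theta$. The parameter lies in a compact set $\Theta\subset\mathbb R^p$ with the base point $0$ in its interior. The latent variable has known density $\rho$ on a manifold $M$ of dimension $m\ge d$, and $(\theta,z)\mapsto g_\theta(z)$ is $C^\infty$. With $D$ denoting differentiation in $z$, put
$$r=m-d,\qquad \alpha=\frac{r+1}{2},\qquad \Phi_\theta(z,\omega)=Dg_\theta(z)^{\mathsf T}\omega,\qquad \sigma_\theta(z)=\min_{|\omega|=1}|\Phi_\theta(z,\omega)|.$$
Throughout the paper we work in one of two settings.

- **Closed setting.** $M$ is a compact Riemannian manifold without boundary, and $\rho$ is smooth and positive. Put $M_0=M$.
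- **Gaussian setting.** $M=\mathbb R^m$ and $\rho$ is standard normal. All derivatives of $g_\theta(z)$ grow at most polynomially in $z$, and $\sigma_\theta$ is bounded away from zero outside a closed ball $M_0$, both uniformly in $\theta$. If $d\ge2$ and $r\in\{2,3\}$, we also require that $g_0$ is not proper.

Write $g=g_0$ and $\Lambda=\{(z,\omega)\in M\times S^{d-1}:\Phi_0(z,\omega)=0\}$. The *caustic* $\mathcal C$ is the image of this compact set under $(z,\omega)\mapsto g(z)$. At a point of $\Lambda$, let $\mathsf H$ be the Hessian of $\omega\cdot g$ at $z$.

The critical point $z$ is a *fold* if $Dg(z)$ has rank $d-1$ and the restriction $Q$ of $\mathsf H$ to $\ker Dg(z)$ is nondegenerate. The fold is *definite* or *indefinite* according to the type of $Q$. A point of $\mathcal C$ is *simple* if it has only one critical preimage and that preimage is a fold. It is *exposed* if, in addition, it has no other preimage. The simple values form a smooth hypersurface $\mathcal C^*$, open in $\mathcal C$, with surface measure $dS$. Hence $\mathcal E=\mathcal C\setminus\mathcal C^*$ is compact. In dimension zero, volumes are counting measures.

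**(A1)** At every point of $\Lambda$, $\ker\mathsf H\cap\ker Dg(z)=\{0\}$.

The range of the derivative of $\Phi_0$ at a point of $\Lambda$ is the orthogonal complement of this intersection. So (A1) makes $\Lambda$ a manifold of dimension $d-1$. Let $\mu$ be the image of its volume measure on $\mathcal C$.

**(A2)** $\mu(\mathcal E)=0$.

**(A3)** If $r=1$, either $g$ has a definite fold or all its critical points are indefinite folds.

Let $x\in\mathcal C^*$ have critical preimage $z$. Choose the unit normal $\nu$ with $(z,\nu)\in\Lambda$, oriented so that $Q>0$ if the fold is definite. Let $J$ be the product of the nonzero singular values of $Dg(z)$. The *weight* and *normal velocity* of the caustic are
$$w(x)=\frac{(2\pi)^\alpha\rho(z)}{J\,|\det Q|^{1/2}},\qquad v(x)=\nabla_\theta\{\nu\cdot g_\theta(z)\}\big|_{\theta=0}\in\mathbb R^p.$$
We show below that $P_\theta$ has a density $f_\theta$ for small $\theta$. At a definite fold let $b(x)=\lim_{t\downarrow0}f_0(x-t\nu)$ be the background density. When $r=2$, $f_0$ is continuous at every simple value.

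## 2.2 Results

The table assigns to each model a rate $\delta_n$, a modulus $\tau$ with $n\tau(\delta_n)\to1$, and an active set $A\subset\mathcal C^*$. Classes I–VI presuppose that $g$ has a critical point.

| Class | Geometry of $g$ | $\delta_n$ | $\tau(h)$ | Active set $A$ |
|---|---|---|---|---|
| I | $r=0$ | $n^{-2}$ | $h^{1/2}$ | $\mathcal C^*$ |
| II | $r=1$, some definite fold | $n^{-1}$ | $h$ | simple values of definite folds |
| III | $r=1$, no definite fold | $(\log n)/n$ | $h/\log(1/h)$ | $\mathcal C^*$ |
| IV | $r=2$, not onto | $n^{-2/3}$ | $h^{3/2}$ | exposed values |
| V | $r=2$, onto | $(n\log n)^{-1/2}$ | $2h^2\log(1/h)$ | $\mathcal C^*$ |
| VI | $r=3$, not onto | $(n\log n)^{-1/2}$ | $2h^2\log(1/h)$ | exposed values |
| VII | $r=3$ and onto, or $r\ge4$, or no critical point | $n^{-1/2}$ | $h^2$ | not used |

Define a limit experiment $(Q_u)_{u\in\mathbb R^p}$ as follows. In classes I, II and IV, $Q_u$ is the Poisson process on $A\times\mathbb R$ with intensity $\ell_u(x,t)\,dS(x)\,dt$, where
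$$\ell_u(x,t)=\frac{w(x)}{\Gamma(\alpha)}\,(t-v(x)\cdot u)_+^{\alpha-1}+b(x)\mathbf 1_{\{r=1\}}.$$
Here $s_+^{\alpha-1}$ means $s^{\alpha-1}\mathbf 1_{\{s>0\}}$.

In the other classes $dQ_u/dQ_0=\exp\{\mathcal B(u)-N(u)/2\}$. Under $Q_0$ the field $\mathcal B$ is centred Gaussian, with $\mathcal B(0)=0$ and $\mathbb E\{\mathcal B(u)-\mathcal B(u')\}^2=N(u-u')$. In class III,
$$N(u)=\pi\int_A w\,|v\cdot u|\,dS.$$
This field is the signed integral, from $t=0$ to $t=v(x)\cdot u$, of white noise on $A\times\mathbb R$ with intensity $\pi w\,dS\,dt$. In classes V, VI and VII, $N(u)=u^{\mathsf T}\mathcal Iu$, where $\mathcal I$ is respectively
$$\frac1{2\pi}\int_A\frac{w^2}{f_0}\,vv^{\mathsf T}dS,\qquad \frac12\int_A w\,vv^{\mathsf T}dS,\qquad \int_{\{f_0>0\}\setminus\mathcal C}\frac{\nabla_\theta f_\theta\,\nabla_\theta f_\theta^{\mathsf T}}{f_\theta}\bigg|_{\theta=0}dx.$$

**Theorem 2.1.** *Assume (A1)–(A3). The integrals defining $N$ and $\mathcal I$ are finite. On every compact set of $u$, the experiments $(P_{\delta_nu}^{\otimes n})$ converge in Le Cam distance to $(Q_u)$.*

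For estimation, every direction of the parameter must be visible at the scale $\delta_n$.

**(A4)** In classes I–VI the vectors $v(x)$, $x\in A$, span $\mathbb R^p$. In class VII the matrix $\mathcal I$ is nonsingular.

Let $L(u)$ be the density of the absolutely continuous part of $Q_u$ with respect to $Q_0$. Under $Q_0$ put $U=\int uL(u)\,du\big/\int L(u)\,du$.

**Theorem 2.2.** *Assume (A1)–(A4). Suppose that every $P_\theta$ has a density and that $P_\theta\ne P_0$ for $\theta\ne0$. Both suppositions hold automatically if $\Theta$ is a small enough ball. Let $\widehat\theta_n$ be the posterior mean for the uniform prior on $\Theta$. Under any parameter sequence $\theta_n=O(\delta_n)$,*
$$\delta_n^{-1}(\widehat\theta_n-\theta_n)\Longrightarrow U,$$
*and all absolute moments converge. Moreover $0<\mathbb E|U|^2<\infty$ and*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\sup_{|\theta|\le R\delta_n}\delta_n^{-2}\,\mathbb E_\theta|\widetilde\theta-\theta|^2=\mathbb E|U|^2.$$

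**Theorem 2.3.** *Fix a model in either setting. Among the smooth maps that agree with $g$ off $M_0$, with the $C^\infty$ topology, those satisfying (A1)–(A3) form a residual and hence dense set. If $g$ is such a map, and if $d\ge2$ or $p=1$, then (A4) holds on an open dense set of velocity fields $\partial_\theta g_\theta|_{\theta=0}$, varied in the same way.*

We use the word *generic* in the sense of Theorem 2.3. In the closed setting, the class is I, II, IV, VI or VII according as $r=0,1,2,3$ or $r\ge4$; see Section 3.2. A generic model there has the regular rate exactly when it has at least four more latent than observed dimensions.

## 2.3 Examples and earlier work

All seven classes occur for $X=\theta+q(Z)$, with $Z$ standard normal and $q$ a nondegenerate quadratic form. A definite form gives classes I, II, IV and VI for $m=1,2,3,4$. An indefinite form gives classes III, V and VII for $m=2,3,4$. A small perturbation keeps a single critical point of the same signature, so each class contains an open set of models.

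In classes V–VII the minimax constant is $\operatorname{tr}\mathcal I^{-1}$. In class III with $p=1$, the computation of Rubin and Song [3] shows that it is $16\zeta(3)/N(1)^2$. For $q(z)=\beta z_1z_2$ with $\beta>0$ we get $w=1/\beta$ and $N(u)=\pi|u|/\beta$. This recovers, in local form, the minimax constant of [1, Theorem 5.1].

The limits at a single prescribed singularity on the line are known. Jumps and power singularities are treated by Ibragimov and Khas'minskii [2] and, for Poisson observations, by Dachian [4]. Endpoints, including the $\sqrt{n\log n}$ case, are treated by Woodroofe [5] and Smith [6]. The logarithm is treated in [1]. Pflug [7], Hirano and Porter [8] and Chernozhukov and Hong [9] study more general families whose density jumps on a moving boundary.

The singularities produced by Morse critical points are those of Van Hove [10]. Kim [11] proposed measuring particle masses from the caustics of projected phase space, without deriving rates or efficiency bounds. Simulation-based methods such as indirect inference [13] work at rate $n^{-1/2}$, which Theorem 2.2 shows to be of suboptimal order in classes I–VI. To our knowledge, the completeness of the list, the negligibility of the higher singularities and the resulting minimax theory in all dimensions are new.

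# 3 Hellinger bounds across all singularities

We bound the Hellinger distance near an arbitrary part of the caustic. One bound moves latent points so as to undo a change of parameter. The other is a Fourier estimate, which is sharper where the density is bounded below. Both use only (A1).

## 3.1 The localization theorem

For a Borel set $F\subset\mathbb R^d$ write
$$H_F^2(\theta,\theta')=\int_F(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2dx,\qquad H=H_{\mathbb R^d},\qquad h=|\theta-\theta'|.$$

**Theorem 3.1.** *Assume (A1)–(A3). Then $H^2(\theta,\theta')\le C\tau(h)$ for $\theta,\theta'$ near zero. For each $\eta>0$ there is a compact set $K$ disjoint from $\mathcal E$ such that*
$$\limsup_{\theta,\theta'\to0}H^2_{K^c}(\theta,\theta')/\tau(h)\le\eta .$$
*In class VII, $K$ can be chosen disjoint from $\mathcal C$.*

The transport bound in Section 3.3 is a truncated, finite-dimensional form of the Malliavin representation of the score, used for diffusions by Gobet [14]. The Fourier bound in Section 3.4 adapts a principle from Hörmander's theory of Lagrangian distributions: their $L^2$ Besov regularity does not depend on the complexity of the caustic [15, Section 25.1]. We prove the localized forms that we need directly.

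## 3.2 Near-critical points and the support

For closed $F$, let $\mathsf V_\theta(\epsilon,F)$ be the volume of the set of $(z,\omega)$ with $|\Phi_\theta(z,\omega)|\le\epsilon$ and $g_\theta(z)\in F$. Then
$$\limsup_{(\epsilon,\theta)\to0}\epsilon^{-m}\,\mathsf V_\theta(\epsilon,F)\le C\mu(F),\tag{1}$$
with $C$ independent of $F$. Indeed, the set $\{|\Phi_\theta|\le\epsilon\}$ eventually lies in any given neighbourhood of $\Lambda$. By (A1), a small neighbourhood is covered by finitely many open sets on which $\Phi_\theta$ and the nearest-point projection to $\Lambda$ form coordinates, with Jacobians bounded uniformly for small $\theta$. The projection of our set consists of points whose values lie within $o(1)$ of $F$. Integrating in these coordinates gives (1).

If $\sigma_\theta(z)\le\epsilon$, then $|\Phi_\theta(z,\cdot)|\le C\epsilon$ on a spherical cap of volume at least $c\epsilon^{d-1}$. Therefore
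$$\limsup_{(\epsilon,\theta)\to0}\epsilon^{-(r+1)}\Pr\{\sigma_\theta(Z)\le\epsilon,\ g_\theta(Z)\in F\}\le C\mu(F).\tag{2}$$
In particular the critical set is null, and $f_\theta$ exists, for small $\theta$.

We need two facts about the image of $g$. First, if $r\ge1$ and $g$ is proper and not onto, then there are exposed values. The image is closed, and both it and its complement contain a ball. Projecting along the line through their centres shows that the boundary of the image has positive $(d-1)$-dimensional Hausdorff measure. Boundary points have no regular preimage. By (A2), $\mathcal E$ is a Lipschitz image of a null subset of $\Lambda$, so some boundary point is simple and hence exposed. Its fold is definite, because the fibre through an indefinite fold contains regular points.

Second, if $g$ is not proper, then every $x\in\mathbb R^d$ has a regular preimage. Take $z_j\to\infty$ with $g(z_j)$ bounded. Let $Dg^+=Dg^{\mathsf T}(Dg\,Dg^{\mathsf T})^{-1}$, and follow the field $Dg^+(x-g(z_j))$ from $z_j$ for unit time. Its speed is bounded off $M_0$. For large $j$ the path stays off $M_0$ and ends in $g^{-1}(x)$.

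When $r\in\{2,3\}$, a proper $g$ is not onto. This is clear in the closed setting. In the Gaussian setting such a $g$ has $d=1$, so it tends to one of $\pm\infty$ at infinity. Thus $g$ is proper in classes IV and VI. If instead $r\in\{2,3\}$ and $g$ is onto, every point has a regular preimage.

## 3.3 A transport bound

Let $T_\theta[a]$ be the density of the image of $a\rho\,dz$ under $g_\theta$, so that $T_\theta[a](x)=f_\theta(x)\,\mathbb E_\theta[a(Z)\mid X=x]$. Write $\operatorname{div}_\rho V=\rho^{-1}\operatorname{div}(\rho V)$. Suppose that $a(\theta,z)$ is smooth, has polynomially bounded derivatives and is supported where $\sigma_\theta\ge c>0$. Integration by parts against a test function gives
$$\partial_{x_i}T_\theta[a]=T_\theta[\operatorname{div}_\rho(a\,Dg_\theta^+e_i)],\qquad \partial_{\theta_j}T_\theta[a]=T_\theta[\partial_{\theta_j}a-\operatorname{div}_\rho(a\,Dg_\theta^+\partial_{\theta_j}g_\theta)].\tag{3}$$
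By iteration, all derivatives of $T_\theta[a]$ are locally integrable, so it is smooth in $(\theta,x)$.

In particular $f_\theta(x)$ is smooth near $\{0\}\times(\mathbb R^d\setminus\mathcal C)$. Also, if $x$ has a regular preimage, then $f_\theta$ is bounded away from zero near $x$ for small $\theta$. To see this, take for $a$ a bump function at that preimage.

We claim that for small $\theta,\theta'$ and every Borel $F$,
$$H_F^2(\theta,\theta')\le\sup_{\vartheta\in[\theta,\theta']}\mathbb E\big[G(Z)\min\{1,h^2\sigma_\vartheta(Z)^{-4}\};\ g_\vartheta(Z)\in F\big].\tag{4}$$
Here $G$ is a constant in the closed setting and a fixed polynomial weight in the Gaussian setting.

Parametrize the segment by arc length $t\in[0,h]$, and use $t$ as a subscript. Let $\chi$ be the Lipschitz function of $\sigma_\theta(z)$ that equals zero below $\sqrt h$, equals one above $2\sqrt h$, and is linear in between. Since $\sigma$ is Lipschitz in $(\theta,z)$ on $M_0$, we have $\sigma_t\ge\sqrt h/2$ where $\chi>0$, and $\sigma_t\le3\sqrt h$ where $\chi<1$.

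Put $q_t=T_t[\chi^2]$ and $V_t=Dg_t^+\partial_tg_t$. The same integration by parts gives
$$\partial_tq_t=-T_t[\chi S_t],\qquad S_t=2V_t\cdot\nabla\chi+\chi\operatorname{div}_\rho V_t.$$
For a matrix $B$ of full row rank,
$$d(B^+)=-B^+(dB)B^++(I-B^+B)(dB)^{\mathsf T}(BB^{\mathsf T})^{-1}.$$
So, up to polynomial weights, $|V_t|\le C\sigma_t^{-1}$ and $|\operatorname{div}_\rho V_t|\le C\sigma_t^{-2}$. Also $|\nabla\chi|\le C\sigma_t^{-1}$. Hence $S_t^2\le G\sigma_t^{-4}\mathbf 1\{\sigma_t\ge\sqrt h/2\}$.

The conditional Cauchy–Schwarz inequality gives $|\partial_tq_t|^2\le q_tT_t[S_t^2]$. Integrate $\partial_t\sqrt{q_t+\epsilon}$ over $t$ and let $\epsilon\downarrow0$ to obtain
$$\int_F(\sqrt{q_h}-\sqrt{q_0})^2\le\frac{h^2}{4}\sup_t\mathbb E[S_t^2;\ g_t(Z)\in F].$$
Finally $(\sqrt{f_t}-\sqrt{q_t})^2\le f_t-q_t$, whose integral over $F$ is at most $\Pr\{\sigma_t\le3\sqrt h,\ g_t(Z)\in F\}$. The triangle inequality proves (4), after enlarging $G$.

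Now let $F$ be closed and $r\le3$. Split the expectation in (4) into dyadic ranges of $\sigma_\vartheta$ and apply (2). For each $\eta>0$ and all small enough $\theta,\theta'$, it is at most
$$C(\mu(F)+\eta)\Big(h^\alpha+h^2\int_{\sqrt h}^1\epsilon^{r-4}d\epsilon\Big)+O_{\eta,F}(h^2).$$
In classes I, II, IV and VI this gives
$$\limsup_{\theta,\theta'\to0}H_F^2(\theta,\theta')/\tau(h)\le C\mu(F)\qquad\text{for closed }F.\tag{5}$$

In every class, (4) gives $H_F^2=O(h^2)$ when $F$ is closed and disjoint from $\mathcal C$. For $F=\{|x|\ge R\}$ the implied constant tends to zero as $R\to\infty$, since the preimage of $F$ then lies far outside $M_0$.

## 3.4 A Fourier bound

Fix a compact set $M_1\subset M$. Let $a(\theta,z)$ be smooth, real and bounded by one. Suppose that it vanishes unless $z\in M_1$ and $g_\theta(z)\in F$, with $F$ closed. We claim that
$$\limsup_{\lambda\to\infty,\ \theta\to0}\ \lambda^r\int_{\lambda\le|\xi|\le2\lambda}\big|\widehat{T_\theta[a]}(\xi)\big|^2d\xi\le C\mu(F),\tag{6}$$
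where $C$ does not depend on $a$ or $F$.

By (A1), the map $z\mapsto(\Phi_0(z,\omega),g(z))$ has injective derivative at each point of $\Lambda$. After a fixed partition of unity we may therefore work in one small chart in which
$$|z-z'|\le C\big(|\Phi_\theta(z,\omega)-\Phi_\theta(z',\omega)|+|g_\theta(z)-g_\theta(z')|\big)\tag{7}$$
whenever $\theta$ and $|\Phi_\theta(z,\omega)|$ are small.

Majorize the frequency shell by a smooth annular cutoff, expand the square and replace $\xi$ by $\lambda\xi$. The integral in (6) is then at most
$$\lambda^d\iiint e^{i\lambda\phi}\,\mathsf a\;dz\,dz'\,d\xi,\qquad \phi=\xi\cdot\{g_\theta(z)-g_\theta(z')\}.$$
The amplitude $\mathsf a$ is smooth and independent of $\lambda$, and its supremum is bounded independently of $a$. It is supported where $g_\theta(z)\in F$ and $1/2\le|\xi|\le3$.

The operator $(1+\lambda|\nabla\phi|^2)^{-1}(1-i\nabla\phi\cdot\nabla)$, acting in all three variables, fixes $e^{i\lambda\phi}$. In the variables $\sqrt\lambda\,(z,z',\xi)$, its coefficients and all their derivatives are $O((1+\sqrt\lambda|\nabla\phi|)^{-1})$. In those variables every derivative of $\mathsf a$ of positive order tends to zero. Integrating by parts $2m+1$ times therefore bounds the last display, for large $\lambda$, by
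$$C\lambda^d\int_{\operatorname{supp}\mathsf a}(1+\sqrt\lambda\,|\nabla\phi|)^{-2m-1}.$$

If $|\nabla\phi|\le\epsilon$ with $\epsilon$ small, then $|\Phi_\theta(z,\xi/|\xi|)|\le C\epsilon$, and (7) gives $|z-z'|\le C\epsilon$. This part of the support has volume at most $C\epsilon^m\mathsf V_\theta(C\epsilon,F)$. Summing over dyadic $\epsilon\ge\lambda^{-1/2}$ and using (1) gives $C\lambda^{d-m}(\mu(F)+o(1))$. This proves (6).

To apply it, let $O$ be a bounded open set on which $f_\theta\ge c>0$ for small $\theta$, and let $F\subset O$ be closed. Fix a cutoff $\chi\in C_c^\infty(M)$ equal to one on $M_0$. Take a cutoff $\varphi\in C_c^\infty(\mathbb R^d)$ equal to one on $F$, and set $a=\chi\cdot(\varphi\circ g_\theta)$. Since $T_\theta[1-\chi]$ is smooth,
$$H_F^2\le C\|T_\theta[a]-T_{\theta'}[a]\|_2^2+Ch^2.$$
We also have
$$\partial_{\theta_j}\widehat{T_\theta[a]}(\xi)=\widehat{T_\theta[\partial_{\theta_j}a]}(\xi)-i\xi\cdot\widehat{T_\theta[a\,\partial_{\theta_j}g_\theta]}(\xi).$$
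By (6), a dyadic shell at a large frequency $\lambda\le1/h$ contributes at most $h^2\lambda^{2-r}\{C\mu(\operatorname{supp}\varphi)+o(1)\}$ to the squared norm. For $r\ge2$, the bounded frequencies and those above $1/h$ together contribute $O(h^2)$. Shrinking the support of $\varphi$ to $F$ gives
$$\limsup_{\theta,\theta'\to0}\frac{H_F^2(\theta,\theta')}{h^2\log(1/h)}\le C\mu(F)\qquad(r=2).\tag{8}$$

For $r=3$, the same estimate with $a=\chi$ shows that $\nabla_\theta T_\theta[\chi]$ is bounded in the $L^2$ Sobolev space of order $1/4$. It is therefore bounded in $L^q$ for some $q>2$. Hölder's inequality, with $|F|$ denoting Lebesgue measure, gives
$$H_F^2(\theta,\theta')\le Ch^2|F|^{1-2/q}\qquad(r=3).\tag{9}$$
The constants in (8) and (9) depend on $O$ but not on $F$.

## 3.5 The density near a fold

Let $z_0$ be a fold. Use orthonormal coordinates $x=(x',x_d)$ whose last axis is the normal $\nu$ at this fold. The first $d-1$ components of $g_\theta$ serve as coordinates near $z_0$. The Morse lemma with parameters supplies further coordinates $y\in\mathbb R^{r+1}$ in which
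$$g_\theta(x',y)=\Big(x',\ c_\theta(x')+\tfrac12\sum_i\pm y_i^2\Big).$$
Let $\widetilde\rho$ be the latent density in these coordinates, and put $s_\theta=x_d-c_\theta(x')$. For an indefinite fold with $r=2$, orient $\nu$ so that exactly one sign is positive. Define
$$k(s)=\begin{cases}s_+^{\alpha-1}/\Gamma(\alpha),&\text{definite fold},\\ \pi^{-1}\log(1/|s|),&\text{indefinite fold},\ r=1,\\ -s_+^{1/2}/\Gamma(3/2),&\text{indefinite fold},\ r=2.\end{cases}$$
We will not need the other indefinite folds.

Let $\chi$ be a cutoff supported in this chart and equal to one near $z_0$. Near $g(z_0)$, $T_\theta[\chi]$ equals $a_\theta k(s_\theta)$ plus a remainder that is jointly $C^2$. The coefficient $a_\theta(x)$ is smooth and positive, and equals $(2\pi)^\alpha\widetilde\rho|_{y=0}$ where $s_\theta=0$.

For a definite fold this follows from polar coordinates, with zero remainder. The coefficient is $(2\pi)^\alpha$ times the mean of $\widetilde\rho$ over the sphere $|y|^2=2s_\theta$. That mean is a smooth even function of the radius, hence a smooth function of $s_\theta$.

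For an indefinite fold, take the Fourier transform in $s_\theta$. Stationary phase for a nondegenerate quadratic form [15, Lemma 7.7.3] expands it to any order as
$$(2\pi)^\alpha\,\widehat k(\lambda)\sum_{j\ge0}\mathsf c_j(i\lambda)^{-j},\qquad \mathsf c_0=\widetilde\rho|_{y=0},$$
with coefficients and remainder depending smoothly on $(\theta,x')$. Here $\widehat k(\lambda)$ is $|\lambda|^{-1}$ for $r=1$ and $|\lambda|^{-3/2}e^{i\pi\operatorname{sgn}(\lambda)/4}$ for $r=2$. Away from $\lambda=0$, the $j$-th term is a multiple of the transform of $s^jk(s)$. Subtracting finitely many such terms leaves a $C^2$ function.

By (3), the regular part of the fibre contributes a smooth nonnegative function. Near a simple value we therefore have
$$f_\theta=b_\theta+a_\theta\,k(s_\theta),\tag{10}$$
with $b_\theta(x)$ jointly $C^2$. At a definite fold $b_\theta\ge0$, so $\sqrt{b_\theta}$ is locally Lipschitz in $(\theta,x)$, as is the square root of any nonnegative $C^2$ function. Near an exposed value of a proper map, $b_0$ vanishes identically, and hence $b_\theta=O(|\theta|^2)$. In that case all nearby simple values are exposed. It follows that $A$ is open and closed in $\mathcal C^*$ in each of classes I–VI.

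On the caustic write $\widetilde w=a_0$, $\widetilde v=\nabla_\theta c_\theta|_{\theta=0}$ and $\gamma=(1+|\nabla c_0|^2)^{1/2}$. The unit normal is $(-\nabla c_0,1)/\gamma$. At a fold point, the Jacobian of $z\mapsto(x',y)$ is $\gamma^{-1}J\cdot\gamma^\alpha|\det Q|^{1/2}$. Consequently
$$dS=\gamma\,dx',\qquad \widetilde v=\gamma v,\qquad \widetilde w=\gamma^{1-\alpha}w.\tag{11}$$

## 3.6 Saddle folds and completion of the proof

In class III, every critical point is an indefinite fold by (A3). The map $g$ immerses the compact critical manifold, so each critical value has finitely many critical preimages. Near such a value, $f_\theta$ is a $C^2$ function plus a finite sum of terms $a^i_\theta k(s^i_\theta)$ with positive coefficients. On a small neighbourhood, $f_\theta\ge c\log(1/|s_\theta^i|)\ge c$ for every $i$. Thus
$$(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le C\sum_i\left\{\frac{\log^2|s^i_{\theta'}/s^i_\theta|}{\log(1/|s^i_\theta|)}+h^2\log^2|s^i_{\theta'}|\right\}.$$

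Integrate the $i$-th term along the lines on which its coordinate $x'$ is constant. On each line, $s^i_{\theta'}$ is a translate of $s^i_\theta$ by some $\Delta=O(h)$. As in [1], Plancherel's identity gives
$$\int_{\mathbb R}\log^2|1-\Delta/s|\,ds=\pi^2|\Delta|.\tag{12}$$
The range $|s|\le\sqrt h$ contributes at most $Ch/\log(1/h)$ per line, and the rest contributes $O(h^{3/2})$. The first range meets $F$ only if the line crosses the $i$-th sheet of the caustic within $o(1)$ of $F$. Surface measure on that sheet is at most $C\mu$. A finite cover of $\mathcal C$ now gives (5) in class III.

In class V the density is bounded below near $\mathcal C$, by Sections 3.2 and 3.3. So (8) and the $O(h^2)$ bound away from $\mathcal C$ give (5). It thus holds in all of classes I–VI. Taking $F=\mathbb R^d$ proves the first assertion of Theorem 3.1 in these classes. For the second, take
$$K=\{x:|x|\le R,\ \operatorname{dist}(x,\mathcal E)\ge\epsilon\}$$
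with $R$ large and $\epsilon$ small, and use (A2).

In class VII define $K$ with $\mathcal C$ in place of $\mathcal E$. By the last paragraph of Section 3.3, it remains to show that $\limsup H_F^2/h^2\to0$ as the closed neighbourhood $F$ shrinks to $\mathcal C$. The set $\mathcal C$ is Lebesgue null by Sard's theorem. For $r=3$ and $g$ onto, apply (9). For $r\ge4$, (2) makes $G(Z)\sigma_\vartheta(Z)^{-4}$ uniformly integrable for small $\vartheta$. Since $\limsup_{\vartheta\to0}P_\vartheta(F)\le P_0(F)$ and $P_0(F)\to0$, the claim follows from (4). If there are no critical points, nothing remains to be checked. This completes the proof of Theorem 3.1.

# 4 The limit experiments

Theorem 3.1 reduces the limit experiment to integrals across the simple folds. We use Hellinger transforms, which treat the Poisson and Gaussian limits together and allow the support to move.

## 4.1 Hellinger transforms

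The Hellinger transform of probability measures $R_1,\dots,R_l$ is $\int\prod_j(dR_j)^{\kappa_j}$, for positive weights $\kappa_j$ with sum one. We use Le Cam's criterion [16]. Experiments with a fixed finite parameter set converge in Le Cam distance if the Hellinger transforms of all their subfamilies converge to those of the limit. The vector of likelihood ratios then converges in law under each parameter value.

Fix $u_1,\dots,u_l$ and the weights, and put $\Psi(y)=\sum_j\kappa_jy_j-\prod_jy_j^{\kappa_j}$. This function is homogeneous of degree one. Taylor expansion at the diagonal gives
$$0\le\Psi(y)\le C\max_{i,j}(\sqrt{y_i}-\sqrt{y_j})^2,\qquad \Psi(y)=\frac{1+o(1)}{2y_1}\sum_{i<j}\kappa_i\kappa_j(y_i-y_j)^2.\tag{13}$$
The first bound holds for all $y\ge0$. The second formula holds as all ratios $y_j/y_1$ tend to one.

Write $f^j=f_{\delta u_j}$ and $\mathbf f=(f^1,\dots,f^l)$. The transform of the $n$-fold products is $(1-\int\Psi(\mathbf f))^n$. The transform of the $Q_{u_j}$ is $e^{-\psi}$, where
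$$\psi=\int_A\int_{\mathbb R}\Psi(\ell_{u_1},\dots,\ell_{u_l})\,dt\,dS\qquad\text{or}\qquad\psi=\frac12\sum_{i<j}\kappa_i\kappa_jN(u_i-u_j)$$
in the Poisson and Gaussian cases respectively. Since $n\tau(\delta_n)\to1$, convergence of the finite subexperiments follows from
$$\tau(\delta)^{-1}\int\Psi(\mathbf f)\,dx\longrightarrow\psi\qquad(\delta\downarrow0).\tag{14}$$

In classes I–VI we first prove (14) with a factor $\varphi(x)$ inserted in the integrals on both sides. Here $\varphi$ is continuous, $0\le\varphi\le1$, and its support is compact and disjoint from $\mathcal E$.

By a partition of unity we may assume that the support is small. If it misses $\mathcal C$, the integral is $O(\delta^2)=o(\tau(\delta))$. Otherwise it lies near one simple value. Where (10) applies, we integrate along the lines of constant $x'$ in the variable $s=s_0$. On such a line,
$$s_{\delta u_j}=s-\delta\,\widetilde v\cdot u_j+O(\delta^2).$$
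The bounds below are uniform in $x'$, and $R$ denotes a large constant.

## 4.2 The Poisson classes

Consider an active value in class I, II or IV. Its fold is definite and $\alpha<2$. For $|s|\ge R\delta$, formula (10) and the Lipschitz bound on $\sqrt{b_\theta}$ give
$$(\sqrt{f^i}-\sqrt{f^j})^2\le C\delta^2|s|^{\alpha-3}.$$
By (13), this range contributes at most $C\delta^\alpha R^{\alpha-2}$.

On $|s|\le R\delta$ put $s=\delta t$. Then
$$\delta^{1-\alpha}f^j\longrightarrow\widetilde w\,k(t-\widetilde v\cdot u_j)+b\,\mathbf 1_{\{r=1\}}\qquad\text{in }L^1[-R,R].$$
The background disappears in class I because $\alpha<1$, and in class IV because $b_\theta=O(|\theta|^2)$. By Hölder's inequality, $\int\Psi$ is continuous under $L^1$ convergence. Use homogeneity, let $R\to\infty$, and replace $t$ by $\gamma t$. By (11), the limit is the required Poisson integral.

The inactive values contribute $o(\tau(\delta))$. In class II they are indefinite folds, which cost $O(\delta/\log(1/\delta))$ by the calculation of Section 3.6. In class IV they have a regular preimage, so they cost $O(\delta^2\log(1/\delta))$ by (8).

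## 4.3 The Brownian class

In class III, (13) bounds the contribution of $|s|\ge R\delta$ by
$$C\delta^2\int_{R\delta}^{1/2}\frac{ds}{s^2\log(1/s)}\le\frac{C\tau(\delta)}{R}+o(\tau(\delta)).$$
For $s=\delta t$ with $|t|\le R$, we have $f^j\ge c\log(1/\delta)$, and $f^j/\log(1/\delta)\to\widetilde w/\pi$ for almost every $t$. Also
$$f^i-f^j\longrightarrow\frac{\widetilde w}{\pi}\log\left|\frac{t-\widetilde v\cdot u_j}{t-\widetilde v\cdot u_i}\right|$$
almost everywhere and in $L^2[-R,R]$.

The first bound in (13) makes $\log(1/\delta)\Psi(\mathbf f)$ uniformly integrable on $[-R,R]$, and the second formula gives its pointwise limit. Let $R\to\infty$ and use (12). The line integral divided by $\tau(\delta)$ tends to
$$\frac12\sum_{i<j}\kappa_i\kappa_j\,\pi\widetilde w\,|\widetilde v\cdot(u_i-u_j)|.$$
With (11), this gives the stated $N$.

## 4.4 The Gaussian shift classes

Consider an active value in class V or VI. In class V the density is bounded below and $k(s)=\pm s_+^{1/2}/\Gamma(3/2)$. In class VI, $k(s)=s_+$ and $b_\theta=O(|\theta|^2)$. In both cases, (10) and (13) show that the ranges $s\le R\delta$ and $s\ge1/R$ contribute $O_R(\delta^2)$.

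On the remaining range,
$$f^i-f^j=-\delta\,\widetilde w\,k'(s)\{\widetilde v\cdot(u_i-u_j)+O(R^{-1/2})\}.$$
Up to a factor $1+O(R^{-1/2})$, each $f^j$ equals the value of $f_0$ on the caustic in class V, and equals $\widetilde ws$ in class VI. So $\widetilde w^2k'(s)^2/f^1$ equals $\mathsf e/s$ up to such a factor, where
$$\mathsf e=\widetilde w^2/(\pi f_0)\quad\text{in class V},\qquad \mathsf e=\widetilde w\quad\text{in class VI}.$$
The integral of $1/s$ over this range is asymptotic to $\log(1/\delta)$. Divide by $\tau(\delta)=2\delta^2\log(1/\delta)$, and let $\delta\to0$ and then $R\to\infty$. The limit on each line is
$$\frac12\sum_{i<j}\kappa_i\kappa_j\,\frac{\mathsf e}{2}\,\{\widetilde v\cdot(u_i-u_j)\}^2.$$
By (11), this gives the two information matrices. The inactive values in class VI cost $O(\delta^2)$ by (9).

In class VII take $\varphi$ with compact support disjoint from $\mathcal C$. Near this support $f_\theta(x)$ is smooth and nonnegative. Its square root is therefore Lipschitz, and $\Psi(\mathbf f)\le C\delta^2$. Where $f_0>0$, (13) gives the Fisher integrand in the limit. By (3), each $\theta$-derivative of $f_\theta$ at zero is locally of the form $T_0[a]$, so it vanishes almost everywhere on $\{f_0=0\}$. Hence $\Psi(\mathbf f)=o(\delta^2)$ almost everywhere on that set. Dominated convergence gives (14) with the factor $\varphi$.

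## 4.5 Removing the cutoff

Let $\varphi$ increase to one on $\mathbb R^d\setminus\mathcal E$, or on $\mathbb R^d\setminus\mathcal C$ in class VII, so that it eventually equals one on each compact subset. The localized limits increase to $\psi$. They are bounded by (13) and the first part of Theorem 3.1, so $\psi<\infty$. By the second part,
$$\limsup_{\delta\to0}\ \tau(\delta)^{-1}\int(1-\varphi)\Psi(\mathbf f)\,dx$$
tends to zero as $\varphi$ increases. This proves (14) and the finiteness assertions.

In every class, $\tau(h)/\sqrt h$ is nondecreasing near zero. Theorem 3.1 therefore gives
$$H^2(\delta u,\delta u')\le C\tau(\delta)\,|u-u'|^{1/2}\tag{15}$$
whenever $|u-u'|\le1$ and $\delta$, $\delta u$, $\delta u'$ are small. So the local product laws are equicontinuous in total variation, and $(Q_u)$ inherits the same modulus. On a compact set, each experiment is thus uniformly close to its restriction to a fine finite net. Convergence on the net completes the proof of Theorem 2.1.

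# 5 The sharp minimax risk

The Hellinger bounds control integrals of the likelihood even when the likelihood is unbounded. We follow the method of Ibragimov and Khas'minskii [2, Sections I.9 and I.10] and give the details in the present setting.

## 5.1 Likelihood bounds

Apply (14) to the pair $0,u$ with equal weights. By (A4), $H^2(0,\delta u)/\tau(\delta)$ has a positive limit for each unit vector $u$. By (15), the convergence is uniform on the unit sphere and the limit is continuous. Hence on a small closed ball $\Theta_0$ about zero,
$$H^2(0,\theta)\ge c\,\tau(|\theta|).\tag{16}$$
This gives the identifiability asserted in Theorem 2.2 for small balls.

Passing to subsequences, assume that $\theta_n/\delta_n$ converges. Under $\theta_n$ put
$$L_n(u)=\prod_{i=1}^n\frac{f_{\theta_n+\delta_nu}(X_i)}{f_{\theta_n}(X_i)},$$
with $L_n(u)=0$ when $\theta_n+\delta_nu\notin\Theta$. The number $\psi$ does not change when the same vector is added to every $u_j$. So Theorem 2.1 and (15) show that the finite-dimensional laws of $L_n$ converge to those of $L$.

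For parameters in $\Theta_0$, (15), (16) and the triangle inequality give
$$\mathbb E|L_n(u)-L_n(u')|\le C|u-u'|^{1/4},\qquad \mathbb E L_n(u)^{1/2}\le Ce^{-c|u|^{1/2}}.\tag{17}$$
By Fatou's lemma $L$ satisfies the same bounds. In particular it has a measurable version.

## 5.2 Posterior tails and moments

Let $I_j$ be the integral of $L_n$ over the part of the shell $j\le|u|<j+1$ that corresponds to $\Theta_0$. Compare it with a Riemann sum of mesh $\epsilon\le1$, and use $\min(1,y)\le\sqrt y$ on that sum. By (17),
$$\mathbb E\min(1,I_j)\le C(j+1)^p\big(\epsilon^{1/4}+\epsilon^{-p}e^{-c\sqrt j}\big).$$
The choice $\epsilon=e^{-c\sqrt j/(2p)}$ makes this at most $Ce^{-c_1\sqrt j}$.

Let $I_\infty$ be the integral of $L_n$ over the part corresponding to $\Theta\setminus\Theta_0$. By weak continuity and compactness, the means of finitely many bounded continuous functions separate $P_0$ uniformly from the laws indexed by $\Theta\setminus\Theta_0$. Hoeffding's inequality then gives a test of $\theta_n$ against that set with exponentially small errors. On its acceptance region, $I_\infty$ has expectation at most $C\delta_n^{-p}e^{-cn}$. Hence $\mathbb E\min(1,I_\infty)\le Ce^{-c_1n}$.

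Since $L_n(0)=1$, the first bound in (17) and Markov's inequality on a ball of radius $\epsilon\le1$ give
$$\Pr\Big\{\int L_n<c\epsilon^p\Big\}\le C\epsilon^{1/4}.\tag{18}$$
A region with likelihood integral $I$ therefore has expected posterior mass at most
$$C\epsilon^{1/4}+C\epsilon^{-p}\,\mathbb E\min(1,I).$$
After optimizing over $\epsilon$, the $j$-th shell has expected mass at most $Ce^{-c_2\sqrt j}$. The remote part has expected mass at most $Ce^{-c_2n}$, and there $|u|\le Cn^2$. So every absolute moment of the rescaled posterior has bounded expectation. By Jensen's inequality, every moment of $\delta_n^{-1}|\widehat\theta_n-\theta_n|$ is bounded.

The shell bound and (18) also hold for $L$. Thus $0<\int(1+|u|)L(u)\,du<\infty$ almost surely. On a fixed ball, Riemann sums approximate $\int L_n$ and $\int uL_n$ in mean, uniformly in $n$, by (17). Together with finite-dimensional convergence and the tail bounds, this gives
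$$\Big(\int L_n,\ \int uL_n\Big)\Longrightarrow\Big(\int L,\ \int uL\Big).$$
Taking ratios proves convergence in law to $U$. The moment bounds give convergence of all absolute moments.

## 5.3 The minimax constant

The sequence $\theta_n=O(\delta_n)$ was arbitrary. So the normalized risk of $\widehat\theta_n$ tends to $\mathbb E|U|^2$ uniformly on $|\theta|\le R\delta_n$. This is the upper bound.

For the lower bound, give $\theta/\delta_n$ the uniform prior on the ball $B_R$ of radius $R$. At $\theta=\delta_nRu$ with $|u|<1$, the preceding argument shows that the normalized error of the Bayes rule converges in law to
$$U_{R,u}=\frac{\int_{B_R-Ru}tL(t)\,dt}{\int_{B_R-Ru}L(t)\,dt}.$$
By Fatou's lemma, the lower limit of the normalized minimax risk is at least the average of $\mathbb E|U_{R,u}|^2$ over the unit ball. As $R\to\infty$, the sets $B_R-Ru$ increase to $\mathbb R^p$, so $U_{R,u}\to U$ almost surely. A second use of Fatou's lemma gives the lower bound $\mathbb E|U|^2$.

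If this constant were zero, $\widehat\theta_n$ would distinguish $0$ from $\delta_nu$ with vanishing error for each $u\ne0$. That contradicts (15). Theorem 2.2 follows.

# 6 Genericity

Conditions (A1) and (A2) follow from dimension counts in jet space. Conditions (A3) and (A4) follow from explicit perturbations.

## 6.1 Transversality

We use the multijet transversality theorem [12, Theorem II.4.13]. Given countably many submanifolds of jet or multijet spaces, the maps whose jet extensions are transverse to all of them form a residual set. Its proof uses compactly supported local perturbations, so it applies on the interior of $M_0$, which contains every critical point. We require transversality to three finite families of submanifolds.

The first consists of the one-jets of corank $q\ge1$, which have codimension $q(r+q)$. Transversality at $z$ says that the second derivative induces a surjection
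$$T_zM\longrightarrow\operatorname{Hom}(\ker Dg(z),\operatorname{coker}Dg(z)).$$
Thus, for $(z,\omega)\in\Lambda$ and nonzero $e\in\ker Dg(z)$, there is a direction $e'$ with $\mathsf H(e',e)\ne0$. This is (A1). The part of $\Lambda$ over the points of corank $q$ is a sphere bundle of dimension
$$m-q(r+q)+q-1=d-1-(q-1)(r+q).$$
It is null in $\Lambda$ for $q\ge2$. For $q=1$ it is a double cover of a manifold of dimension $d-1$.

The second family consists of the two-jets of corank one with degenerate $Q$, divided according to the rank of $Q$. These have codimension at least $r+2$, so their preimages have dimension at most $d-2$.

The third consists of pairs of critical one-jets with distinct sources and a common target, divided according to their coranks. These have codimension at least $2(r+1)+d$. Their preimages have dimension at most $2m-2(r+1)-d=d-2$.

If $(z,\omega)\in\Lambda$ and $g(z)\in\mathcal E$, then either $z$ is not a fold or it shares its value with another critical point. By the three counts, such points form a null subset of $\Lambda$. This proves (A2).

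## 6.2 The alternative for one extra latent dimension

Let $r=1$. Having a definite fold is an open condition, by the implicit function theorem. Having only indefinite folds is also open, because the remaining critical two-jets form a closed set and $M_0$ is compact. We show that the union of these two open sets is dense.

Suppose that $z$ is a critical point which is not an indefinite fold. There are a normal $\omega$ and a two-dimensional space $\Pi\subset\ker Dg(z)$ on which $\mathsf H$ is positive semidefinite. In corank one, take the kernel itself. In higher corank the kernel has dimension at least three, so the restriction of $\mathsf H$ to it has two eigenvalues of the same weak sign. In either case reverse $\omega$ if necessary.

Use a chart $y$ centred at $z$. Choose a linear map $B$ with kernel $\Pi$ and range $\omega^\perp$, and add
$$\epsilon\chi(y)\,(By+|y|^2\omega)$$
to $g$, where $\chi$ is a cutoff equal to one near zero. The determinant of $Dg(z)+\epsilon B$, as a map from $\Pi^\perp$ to $\omega^\perp$, is a nonzero polynomial in $\epsilon$. For all small $\epsilon>0$, the new derivative therefore has kernel $\Pi$ and range $\omega^\perp$. The new Hessian is positive definite on $\Pi$. So $z$ becomes a definite fold, and (A3) holds on an open dense set.

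## 6.3 Velocities

Assume (A1)–(A3). In classes I–VI the active set is not empty. For classes IV and VI this was shown in Section 3.2. For the others it follows from (A2), since the relevant critical points correspond to a nonempty open subset of $\Lambda$.

If $d\ge2$ or $p=1$, choose distinct points $x_1,\dots,x_p\in A$. Their critical preimages are distinct, so the vectors $v(x_i)$ can be varied independently by changing the velocity field. Hence $\det(v(x_1),\dots,v(x_p))$ is a continuous polynomial in that field and is not identically zero. It is nonzero on an open dense set.

In class VII, choose nonzero test functions $\varphi_1,\dots,\varphi_p$ with disjoint supports. Place these supports in an open set that is disjoint from $\mathcal C$ and covered by the image of the interior of $M_0$. Consider the matrix with entries
$$\mathbb E\big[\nabla\varphi_i(g(Z))\cdot\partial_{\theta_j}g_\theta(Z)\big]\Big|_{\theta=0}=\int\varphi_i\,\partial_{\theta_j}f_\theta\big|_{\theta=0}\,dx.$$
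Its entries can again be varied independently, so it is nonsingular on an open dense set. If $\mathcal Iu=0$, then $u\cdot\nabla_\theta f_\theta|_{\theta=0}$ vanishes almost everywhere, and $u$ lies in the kernel of this matrix. So $\mathcal I$ is nonsingular on the same set. This completes the proof of Theorem 2.3.
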